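# Fair Center Clustering in Sliding Windows: The Price of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *fair center* problem, centers are chosen from a colored metric pointset, within a quota for each color, so as to minimize the largest distance from a point to its nearest center. Known sliding window algorithms attain constant approximation ratios with memory independent of the window size $n$, but their answers may depend on expired points. We determine, in the distance-oracle model, the cost of removing this dependence. For every constant ratio $\rho>5$ not of the form $4h-1$, memory $\tilde\Theta(n^{1/\lceil(\rho+1)/4\rceil})$ is necessary and sufficient. For unconstrained $k$-center and every $\rho>2$ that is not an even integer, the bound is $\Theta(n^{1/\lceil\rho/2\rceil})$, so fairness asymptotically doubles the exponent. With memory independent of $n$, the best ratio is $\Theta(k)$. In doubling dimension $D$, the memory needed by deterministic algorithms grows as $(\log n)^{\Theta(D)}$.

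## 1 Introduction

A common way to summarize a dataset is to choose $k$ of its points so that every point is close to a chosen one, which is the $k$-center problem. When the points describe people, the summary should not be dominated by one demographic group. The fair center problem [13] therefore gives each point a color and bounds the number of centers of each color.

In the sliding window model, the dataset consists of the last $n$ points of a stream. Ceccarello, Pietracaprina, Pucci and Visonà [2] showed that fair center can be approximated in this model with memory independent of $n$. Their algorithm deletes every point as soon as it expires, but the influence of the point remains. A stored point decides which later points are stored, and these decide on still later ones. Two streams with identical windows can thus receive different centers. A person's selection may then depend on people who are no longer in the data, and a published summary may carry information about records that were due for erasure.

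Call an algorithm *forgetful* if its answer is determined by the current window. Storing the whole window and running a sequential algorithm is forgetful. Running $O(1/\theta)$ staggered copies of a streaming algorithm limits the dependence to the last $(1+\theta)n$ points, but does not confine it to the window. This paper asks how much memory a forgetful algorithm needs, and whether the fairness constraint changes the answer.

### 1.1 Related work

Fair center has polynomial-time 3-approximations [3, 11], and this ratio is optimal unless P = NP [16]. Guo et al. [9] give a $(5+\varepsilon)$-approximation for insertion-only streams. For sliding windows, [2] gives ratio $3+\varepsilon$ with memory $O(k^2\log\Delta\,(c/\varepsilon)^D)$, where $\Delta$ is the aspect ratio and $D$ the doubling dimension. It also gives ratio $31+O(\varepsilon)$ with memory $O(k^2\log\Delta/\varepsilon)$.

Unconstrained $k$-center in sliding windows was studied in general metrics in [4] and in doubling metrics in [15]. Giliberti, Hajiaghayi and Monemizadeh [5] recently obtained ratio $4+\varepsilon$ with memory independent of $n$, and ratio $2+\varepsilon$ with memory proportional to $\sqrt n$. They also proved that ratio 4 requires $\Omega(\sqrt{kn})$ stored points. The lower bounds of [4, 5] alter the distances of a discarded point, and so do ours. Without forgetfulness, no such argument can go beyond ratio 4 for $k$-center.

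Forgetfulness is a sliding window form of history independence [14] and of exact data deletion, which was studied for $k$-means in [6]. Immorlica et al. [10] observed that limits on data retention do not by themselves enforce forgetting. Kaplan et al. [12] consider a related requirement for private computations on windows. We are not aware of earlier memory bounds for forgetful center clustering.

### 1.2 Our contribution

Let $\ell$ be the number of colors and $k$ the sum of the quotas. We prove the following.

- For every integer $h\ge1$, a forgetful algorithm attains ratio $(1+\varepsilon)\max\{4h-1,5\}$ for fair center, and $(1+\varepsilon)2h$ for $k$-center, with memory $O(hk^2n^{1/(h+1)}\log\Delta/\varepsilon)$ (Theorem 1).
- *Both tradeoffs have optimal exponents.* For $h\ge2$ and suitable constant quotas, any ratio below $4h-1$ for fair center requires memory $\Omega((n/\log n)^{1/h})$, already with two colors. Any ratio below $2h$ for $k$-center requires $\Omega(n^{1/h})$ (Theorems 4 and 5).
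- With memory independent of $n$, the best forgetful ratio is $\Theta(k)$. More generally, with memory $s$ it is $\Theta(\min\{k,\log n/\log s\})$ (Corollary 1).
- Ratio $3+\varepsilon$ is attainable with memory $O(k\ell\log\Delta\log n\,(c\log n/\varepsilon)^D)$. For deterministic algorithms, a factor $(\log n)^{\Omega(D)}$ is unavoidable at any constant ratio below $k$ (Theorems 2 and 6).

Our algorithms are deterministic and run in polynomial time, and their *entire memory* is determined by the window. The lower bounds assume this only of the *output*, and Theorems 4 and 5 allow randomization.

The algorithms build on merge-and-reduce [1, 8], on the matching step of [3, 11], and on the backward and forward scans of [5]. For $h=\ell=1$, our first algorithm is essentially the $(2+\varepsilon)$-approximation of [5]. The main new tools are Lemma 3, which shows that a forgetful algorithm cannot rely on distances measured to expired points, and the two-color construction of Theorem 5.

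**Organization of the paper.** Section 2 fixes the definitions. Section 3 describes and analyzes the algorithms, and Section 4 proves the lower bounds. Section 5 lists the cases that remain open.

## 2 Preliminaries

**Problem definition.** Let $W$ be a finite multiset in a metric space with distance $d$. Each point has one of $\ell$ colors, color $i$ has a quota $k_i\ge1$, and $k=\sum_i k_i$. A set $C\subseteq W$ is *feasible* if it has at most $k_i$ points of each color $i$. Its *radius* is $\max_{p\in W}d(p,C)$, and $\mathrm{OPT}$ is the least radius of a feasible set. The case $\ell=1$ is $k$-center. A set is *$\lambda$-separated* if its pairwise distances exceed $\lambda$. The triangle inequality gives:

**Fact 1.** *If $\gamma\ge\mathrm{OPT}$, the points of a $2\gamma$-separated subset of $W$ have distinct nearest centers in an optimal solution. In particular, there are at most $k$ of them.*

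**Doubling metric spaces.** The doubling dimension $D_W$ is the least $D$ such that every ball of $W$ is covered by $2^D$ balls of half its radius.

**Sliding windows model.** One point $p$ arrives at each time $t(p)=1,2,\dots$. The window $W_t$ consists of the last $n$ points at time $t$. These points are *active*, and earlier ones are *expired*. Queries occur at times $t\ge n$, and $\mathrm{OPT}$ refers to $W_t$. After scaling, all nonzero distances lie in a known range $[1,\Delta]$, with $\Delta\ge2$.

We use the distance-oracle model of [4, 5, 7]. An algorithm knows the current time, and the colors and arrival times of the points it stores. It can measure distances only among these points and the arriving one. A discarded point is lost, and only stored points can be output.

The algorithm uses *memory $s$* if, between arrivals, it keeps at most $s$ points and $s\lceil\log_2 n\rceil$ further bits. A randomized algorithm also has free access to a random string. An algorithm is *$\rho$-approximate* if, for every stream and query time, it returns a feasible set of radius at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$.

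**Forgetful algorithms.** Two streams *agree at time $t$* if their windows $W_t$ have the same colors and pairwise distances, position by position. An algorithm is *forgetful* if its output at time $t$, viewed as a set of arrival times, has the same distribution on any two streams that agree at time $t$. A deterministic algorithm is *strongly forgetful* if its whole memory at time $t$ is the same on any two such streams.

## 3 Forgetful fair center for sliding windows

### 3.1 Algorithm

The parameters are an integer $h\ge1$ and a real $\beta\in(0,1]$. We keep a separate structure for every guess $\gamma$ in
$$\Gamma=\{0\}\cup\{(1+\beta)^i:0\le i\le\lceil\log_{1+\beta}\Delta\rceil\}.$$
Some guess $\gamma^*$ always satisfies $\mathrm{OPT}\le\gamma^*\le(1+\beta)\mathrm{OPT}$. Each guess has a precision $\lambda$, which equals $2\gamma$ unless stated otherwise. It also has a *mark* $\mu_\gamma$, initially 0. A nonzero mark will certify that $\gamma<\mathrm{OPT}$.

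A *scan of radius $\lambda$* visits points in order and keeps a point if it is farther than $\lambda$ from all points kept so far. A *colored scan* does this separately for each color. A *backward* scan goes from the newest point to the oldest.

For $0\le j\le h$, cut time into consecutive *level-$j$ blocks* of length $L_j=2^{\lfloor j\log_2n/(h+1)\rfloor}$. The blocks are nested and $L_h\le n$. Both $L_j/L_{j-1}$ and $n/L_h$ are at most $b=2n^{1/(h+1)}$.

Every block $I$ receives a *summary* $R(I)$. The summary of a level-0 block is its single point. When a higher block ends, Algorithm 1 computes its summary, which replaces those of its children.

> **Algorithm 1: Reduce$(I,\gamma)$**
> 1. Let $U(I)$ be the union of the summaries of the children of $I$.
> 2. Run a backward scan of radius $2\gamma$ on $U(I)$, and one on each color class of $U(I)$.
> 3. If any of these scans keeps a $(k+1)$-st point, let $x$ be the newest such point. Set $\mu_\gamma\leftarrow\max\{\mu_\gamma,t(x)\}$, and remove $x$ and all older points from $U(I)$.
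> 4. Let $V(I)=(v_1,v_2,\dots)$ be the result of a backward scan of radius $2\gamma$ on $U(I)$.
> 5. Let $R(I)$ be the result of a backward colored scan of radius $\lambda$ on $U(I)$.

Below level $h$, only $R(I)$ is retained. For a level-$h$ block we also retain $V(I)$, whose first element $v_1$ is the last point of $I$, together with the following.

- For every $v\in V(I)$ and every color, a *helper*: the newest point of $U(I)$ of that color within $(2h-1)\gamma$ of $v$, if there is one.
- For every $v_a\in V(I)$, a set $H_a(I)$. It starts as $\{v_1,\dots,v_a\}$ and continues as a scan of radius $2\gamma$ on the points arriving after $I$. It stops if it reaches $k+1$ points.
- A colored scan $F(I)$ of radius $2\gamma$ on the points arriving after $I$. It stops accepting a color once it has $k+1$ points of that color.

**Update procedure.** Algorithm 2 erases the expiring point and everything attached to it, and then processes the new point.

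> **Algorithm 2: Update$(p)$**, for every $\gamma\in\Gamma$
> 1. Remove the expiring point $x$ from all sets. If $\mu_\gamma=t(x)$, set $\mu_\gamma\leftarrow0$.
> 2. If $x$ was $v_a\in V(I)$, erase its helpers and $H_a(I)$. If $a=1$, also erase $F(I)$.
> 3. Feed $p$ to all scans $H_a(I)$ and $F(I)$.
> 4. Create the summary $\{p\}$. Call Reduce on each higher block ending with $p$, by increasing level.

**Query procedure.** Let $I$ be the level-$h$ block containing the oldest active point. This block has ended, since $L_h\le n$.

> **Algorithm 3: Query()**, for increasing $\gamma\in\Gamma$ with $\mu_\gamma=0$
> 1. Let $v_a$ be the oldest active point of $V(I)$, and let $H=H_a(I)$.
> 2. Set $r(u)=\max\{2h-1,3\}\gamma$ for $u\in H\cap I$, and $r(u)=(2h+1)\gamma$ for $u\in H\setminus I$.
> 3. Try to assign to each $u\in H$ a stored point within $r(u)$, so that at most $k_i$ elements of $H$ receive a point of color $i$.
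> 4. If this is possible, return the assigned points.

Step 3 is a bipartite matching between $H$ and $k$ slots, $k_i$ of which have color $i$. When $\ell=1$, we instead return $H$ itself as soon as $|H|\le k$.

### 3.2 Analysis

**Lemma 1.** *The algorithm is strongly forgetful.*

*Proof.* Fix $t$ and $\gamma$. The decision of a backward scan on a point depends only on that point and newer ones. Moreover, if the point $x$ of Step 3 of Reduce is expired at time $t$, then so is every point removed in that step. By induction on the level, $t$ and $W_t$ therefore determine the active parts of $U(I)$, $V(I)$ and $R(I)$ for every ended block. They also determine whether Step 3 selected an active point, and which one.

The mark is the latest arrival time of such an active point, or 0 if there is none. A helper of an active $v$ survives exactly when the active part of $U(I)$ contains a qualifying point, and it is then the newest such point. The surviving scans $H_a(I)$ and $F(I)$ have involved only active points. Everything else has been erased. Laying out the sets in a canonical order completes the proof. ∎

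**Lemma 2.** *The following hold at any query time.*

1. *If $\gamma\ge\mathrm{OPT}$, then $\mu_\gamma=0$.*
2. *Suppose that $\mu_\gamma=0$, and let $p$ be an active point of an ended level-$j$ block $I$. Then $R(I)$ contains a point of the color of $p$, no older than $p$, within $j\lambda$ of $p$. If $j\ge1$, then $U(I)$ contains such a point within $(j-1)\lambda$.*

*Proof.* A nonzero mark is the arrival time of an active point that forms a $2\gamma$-separated set with $k$ newer points. Fact 1 gives the first claim.

If $\mu_\gamma=0$, Step 3 of Reduce has removed no active point. A point skipped in Step 5 is within $\lambda$ of a newer kept point of its color. The second claim follows by induction on $j$. ∎

**Theorem 1.** *The algorithm has ratio $(1+\beta)\max\{4h-1,5\}$ for fair center and $(1+\beta)2h$ for $k$-center. It uses memory*
$$O\left(hk^2n^{1/(h+1)}\log\Delta/\beta\right),$$
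*and its update and query times are polynomial in this bound.*

*Proof.* Suppose that Query returns at guess $\gamma$. Then $|H|\le k$, so the scan $H$ never stopped, and every point after $I$ is within $2\gamma$ of $H$. By Lemma 2, an active point of $I$ is within $2(h-1)\gamma$ of an active point of $U(I)$. That point is within $2\gamma$ of a point of $V(I)$ that is no older. Hence the active points of $I$ are within $2h\gamma$ of $H\cap I$.

It follows that $H$ has radius at most $2h\gamma$, and that the assigned points have radius at most
$$\max\{2h+\max\{2h-1,3\},\;2+(2h+1)\}\,\gamma=\max\{4h-1,5\}\,\gamma .$$

We next show that Query returns at $\gamma^*$ at the latest. Let $\gamma=\gamma^*$, so that $\mu_\gamma=0$. The set $H$ is active and $2\gamma$-separated, so its points $u$ have distinct optimal centers $c_u$, with $d(u,c_u)\le\gamma$. It suffices to find a stored point of the color of $c_u$ within $r(u)$ of $u$.

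- If $c_u$ arrived after $I$, then $F(I)$ contains such a point within $3\gamma$ of $u$, because by Fact 1 this scan never stopped.
- If $c_u\in I$ and $u\notin I$, then by Lemma 2 the set $R(I)$ contains an active such point within $(2h+1)\gamma$ of $u$.
- If $c_u\in I$ and $u\in I$, then by Lemma 2 the set $U(I)$ contained an active such point within $(2h-1)\gamma$ of $u$. The corresponding helper of $u$ is no older, so it is still stored.

For each guess there are at most $b+1$ stored blocks per level. Each accounts for $O(k\ell+k^2)=O(k^2)$ points, and $|\Gamma|=O(\log\Delta/\beta)$. All operations are scans and matchings on the stored points. ∎

In doubling metrics, a finer precision recovers the sequential ratio. Let $\mathcal A$ be a deterministic polynomial-time $\alpha$-approximation for fair center; by [11] we can take $\alpha=3$. Suppose that every point of $W_t$ is within $\xi$ of a point of the same color in $Q\subseteq W_t$. Moving the optimal centers into $Q$ gives a feasible set of radius at most $\mathrm{OPT}+\xi$. Hence the radius of $\mathcal A(Q)$ on $W_t$ is at most
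$$\alpha\,\mathrm{OPT}+(\alpha+1)\xi. \tag{1}$$

**Theorem 2.** *For $\varepsilon\in(0,1)$, a strongly forgetful algorithm attains ratio $\alpha+\varepsilon$ with memory*
$$O\left(k\ell\log\Delta\,\log n\,\big(16(\alpha+1)\lceil\log_2n\rceil/\varepsilon\big)^{D_{W_t}}\right)$$
*at time $t$, without knowing $D_{W_t}$.*

*Proof.* Take $h=\lceil\log_2n\rceil$, $\beta=1$, $\delta=\varepsilon/(2\alpha+2)$ and $\lambda=\delta\gamma/h$. Retain only the summaries and the marks. A query finds the least $\gamma$ with $\mu_\gamma=0$ and runs $\mathcal A$ on the union of its summaries. By Lemma 2, $\gamma\le2\,\mathrm{OPT}$ and (1) applies with $\xi=\delta\gamma$. This gives the ratio, and Lemma 1 gives forgetfulness.

Since $b\le4$, each guess has $O(h)$ summaries. The active part of $R(I)$ lies in at most $k$ balls of radius $2\gamma$ centered at active points of $V(I)$. Each of these is covered by $(8h/\delta)^{D_{W_t}}$ balls of radius $\lambda/2$. Such a ball contains at most one point of $R(I)$ of each color. ∎

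**Theorem 3.** *A strongly forgetful algorithm attains ratio $24k+3$ with memory $O(k\ell\log\Delta)$.*

*Proof.* Take $\beta=1$, and keep one set $Q_\gamma$ and one mark per guess. When $p$ arrives, handle the expiring point as in Step 1 of Update. Delete the points of the color of $p$ within $2\gamma$ of $p$, and insert $p$. If some $x\in Q_\gamma$ now has $k$ newer points of its color in $Q_\gamma$, delete $x$ and set $\mu_\gamma\leftarrow\max\{\mu_\gamma,t(x)\}$. The fate of each point depends only on newer points, so the algorithm is strongly forgetful.

Each color class of $Q_\gamma$ is $2\gamma$-separated. By Fact 1, the least guess with $\mu_\gamma=0$ thus satisfies $\gamma\le2\,\mathrm{OPT}$. For this guess, every active point is joined to a stored point of its color by a chain of active points with steps of length at most $4\,\mathrm{OPT}$.

The optimal clusters have diameter at most $2\,\mathrm{OPT}$. Shortcutting the chain so that it visits each cluster at most once shows that its endpoints are within $6k\,\mathrm{OPT}$. We return $\mathcal A(Q_\gamma)$ and apply (1) with $\alpha=3$. ∎

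## 4 Lower bounds

This section answers three questions about forgetful algorithms.

- How must the memory grow with the window size? (Subsection 4.1)
- Does the fairness constraint increase this growth? (Subsection 4.2)
- Does bounded dimension remove it? (Subsection 4.3)

We first develop two common tools. Points are identified with their arrival times, so an input is a coloring of $[T]=\{1,\dots,T\}$ together with a metric. The query occurs at time $T$, with window $W$. For a metric $d$, let $d^{+\eta}$ be obtained by adding $\eta$ to all distances between distinct points.

**Replacing the metric.** Give each $x\in W$ a *deadline* $e(x)$, which is either $\infty$ or a time with $x\le e(x)<T$. A run *misses* a deadline if some $x$ is still stored after the update at time $e(x)$. A pair $x<y$ of window points is *exposed* if $y\le e(x)$.

An expired point that was compared with the whole window can certify that the window has small diameter. The next lemma shows that such certificates are useless to a forgetful algorithm.

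**Lemma 3.** *Fix a forgetful algorithm, a coloring, $\eta\in(0,1]$, and deadlines with $\kappa$ distinct finite values. Let $d_0$ be a metric on $[T]$ and $d_1$ a metric on $W$, both with distances between distinct points in $[1,\Lambda]$, where $\Lambda+1\le\Delta$. Suppose that they agree on all exposed pairs, and that the run on $d_0^{+\eta}$ misses a deadline with probability $\varphi$.*

*Then there is an input with window $d_1^{+\eta}$ on which the output distribution is within total variation distance $\kappa\lceil3\Lambda/\eta\rceil\varphi$ of that on $d_0^{+\eta}$.*

*Proof.* Let $t_1<\dots<t_\kappa$ be the finite deadlines, and let $t_{\kappa+1}=T$. Put $Y_j=\{x\in W:e(x)\ge t_j\}$. The sets $[t_j]$ and $Y_j$ cover $[T]$. All pairs in their intersection $Z_j$ are exposed, so $d_0=d_1$ on $Z_j$.

Let $g_j$ equal $d_0$ on $[t_j]$ and $d_1$ on $Y_j$. For $x\in[t_j]\setminus Z_j$ and $y>t_j$, let
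$$g_j(x,y)=\min\Big\{\Lambda,\ \min_{z\in Z_j}\big(d_0(x,z)+d_1(z,y)\big)\Big\}.$$
This is the gluing of two metrics along a common subspace, truncated at $\Lambda$, and is therefore a metric. The window of $g_1$ is $d_1$, and $g_{\kappa+1}=d_0$.

The metrics $g_j$ and $g_{j+1}$ agree on $[t_j]$. They also agree on $Y_{j+1}$, which contains all points after $t_j$. Hence they differ only on pairs $(x,y)$ with $y>t_j$ that are of one of two types:

- (E) $x$ is expired at time $T$;
- (F) $x\in W$ and $e(x)\le t_j$.

Let $N=\lceil3\Lambda/\eta\rceil$. Define $g^{a,a'}$ as $(1-a/N)g_j+(a/N)g_{j+1}$ on pairs of type (E), and by the same formula with $a'$ on all other pairs. Each $g^{a,a}$ is a convex combination of metrics, hence a metric. The function $g^{a+1,a}$ differs from it by at most $\eta/3$ on each pair, so it violates triangle inequalities by at most $\eta$. After adding $\eta$, every member of the sequence
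$$g_j=g^{0,0},\ g^{1,0},\ g^{1,1},\ g^{2,1},\ \dots,\ g^{N,N}=g_{j+1}$$
is therefore a valid input.

A step in the first index does not change the window, so it preserves the output distribution. For a step in the second index, run the algorithm on both inputs with the same random string. Both inputs equal $d_0^{+\eta}$ up to time $t_j$. With probability at least $1-\varphi$, every point with deadline at most $t_j$ has been discarded by then. In that case no distance of type (F) is measured, and the outputs coincide.

Summing over all steps and all $j$ proves the lemma. ∎

**Choosing the deadlines.** Fix integers $h,m\ge1$ and $G\ge2$ with $8mG^h\le n$. We divide the window starting at time $\tau$ into consecutive *phases* $P_0,\dots,P_h$.

Phase $P_0$ has $m$ points. For $j\ge1$, phase $P_j$ has a *first part* of $mG^j$ points, then $m$ *pivots*, and then a *second part* of $mG^j$ points. This uses at most $6mG^h$ points. The rest of the window, which has at least $2m$ points, is added to $P_h$. Points other than pivots are *ordinary*. The deadlines are as follows.

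- For $j<h$, the ordinary points of $P_j$ are due at the end of the first part of $P_{j+1}$.
- The pivots of $P_j$ are due at the end of the second part of $P_j$.
- The ordinary points of $P_h$ have deadline $\infty$.

There are $2h$ finite deadlines, and all precede the last $2m$ points of the window. *An exposed pair either lies in one phase or consists of ordinary points of consecutive phases.*

**Lemma 4.** *Fix a stream of length $2n$ and an algorithm storing at most $s$ points. Let $\tau$ be uniform in $[N]$, where $n/4\le N\le n$. Then a deadline is missed with probability at most $32hs/G$.*

*Proof.* Fix the random string. Summed over all times, the number of stored points is at most $2ns$. Hence at most $2ns/w$ points are still stored $w$ steps after their arrival. The point at any fixed offset from $\tau$ is one of these with probability at most $8s/w$.

For $j<h$, phase $P_j$ has at most $3mG^j$ ordinary points, each arriving at least $mG^{j+1}$ steps before its deadline. They contribute at most $24s/G$. The $m$ pivots of a phase arrive at least $mG$ steps before their deadline, and contribute at most $8s/G$. Summing over the phases gives the bound. ∎

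### 4.1 Dependency on the window size

**Theorem 4.** *Let $1\le h<k$, $\Delta\ge2h+1$, $\eta\in(0,1]$ and $\rho<(2h+\eta)/(1+\eta)$. Every forgetful $\rho$-approximate algorithm for $k$-center stores $\Omega(\eta h^{-3}n^{1/h})$ points, however many further bits it uses.*

*Proof.* Suppose that the algorithm stores at most $s$ points. Let $m=1$ and $G=\lceil1000h^3s/\eta\rceil$. It suffices to derive a contradiction from $8G^h\le n$.

Apply Lemma 4 to the stream in which all distances are $2+\eta$. This gives a start $\tau$ with miss probability $\varphi\le32hs/G$. Let $T=\tau+n-1$. In $d_0$, the point $T$ is at distance 1 from all others, and the remaining distances are 2. Since $T$ follows all finite deadlines, the miss probability on $d_0^{+\eta}$ is also $\varphi$.

Define $\pi(x)=2j$ for the ordinary points of $P_j$, and $\pi(x)=2j-1$ for its pivot. Obtain $d'$ from $d_0$ by lowering to 1 the distances between the pivot of each $P_j$ and the ordinary points of $P_{j-1}$. The nonzero values of $d'$ lie in $\{1,2\}$, so it is a metric. Therefore
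$$d_1(x,y)=\max\{d'(x,y),\,|\pi(x)-\pi(y)|\} \tag{2}$$
is a metric on $W$, with distances at most $\Lambda=2h$.

No lowered pair is exposed. On an exposed pair, $\pi$ differs by at most 2, and by 0 if the pair contains $T$. Thus $d_1=d_0$ on exposed pairs.

In $d_1^{+\eta}$, the $h$ pivots and $T$ form a solution of radius $1+\eta$. The ordinary points of $P_h$ are at distance $2h+\eta$ from $\tau$. A successful output must therefore contain a point with a finite deadline. On $d_0^{+\eta}$, this happens with probability at most $\varphi$. By Lemma 3, on some input with window $d_1^{+\eta}$ the success probability is at most
$$\varphi+2h\lceil6h/\eta\rceil\varphi\le15h^2\varphi/\eta\le0.48,$$
a contradiction. ∎

**Corollary 1.** *Let $k\ge2$ and $\Delta\ge2k$. For $(k\log n\log\Delta)^4\le s\le n$, the best ratio that forgetful fair center algorithms with memory $O(s)$ can guarantee is $\Theta(\min\{k,\log n/\log s\})$. For fixed $k$ and $\Delta$ and memory $n^{o(1)}$, it lies between $2k-2$ and $24k+3$.*

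*Proof.* The upper bounds follow from Theorem 3, and from Theorem 1 with $\beta=1$ and $h=\lceil2\log n/\log s\rceil$.

For the first lower bound, apply Theorem 4 with $\eta=1$ and $h=\min\{k-1,\lfloor c\log n/\log s\rfloor\}$, where $c>0$ is a small constant. If this gives $h=0$, the bound is trivial. For the second, take $h=k-1$ and an arbitrarily small constant $\eta$. ∎

### 4.2 Dependency on the fairness constraint

Theorem 4 hides a point at the far end of a chain of discarded points. With two colors, such a chain can also hide a *center*. We build many separate sites, with a hidden red point in one and a hidden blue center in each of the others. Only the first site needs red centers, and the algorithm cannot remember which site it is.

**Theorem 5.** *Fix $h\ge2$, $\rho<4h-1$ and $\Delta\ge4h+1$. Consider two colors, red with quota $h$ and blue with quota $16h^2$. Every forgetful $\rho$-approximate algorithm uses memory $\Omega((n/\log n)^{1/h})$.*

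*Proof.* Let $s$ be the memory. Choose $\eta\in(0,1]$ with $\rho(1+\eta)<4h-1+\eta$. Set
$$m=16h,\qquad G=Cs,\qquad L=600mG^{h-1},\qquad K=\lfloor n/(2L)\rfloor,$$
where $C$ is a large integer depending on $h$ and $\eta$. We may assume that $8mG^h\le n$ and $K\ge1$, since otherwise the bound already holds.

*The input.* Cut time into *epochs* of length $L$, with independent uniform labels $\sigma_1,\sigma_2,\dots\in\mathbb Z_m$. The point arriving at time $t$ belongs to *site* $t\bmod m$. It is red if its site equals the label of its epoch, and blue otherwise.

Choose $\tau$ uniformly in $[KL]$, independently of the labels, and let $T=\tau+n-1$. Replace the last $2m$ points of $[T]$ by *closing points*, one of each color for each site, in a fixed order.

In $d_0$, points of different sites are at distance $\Lambda=4h$. Within a site, the distances are:

| Pair | Neither point is closing | At least one is closing |
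|---|---|---|
| same color | $2$ | $1$ |
| blue older than red | $2h-1$ | $2h$ |
| red older than blue | $2h+1$ | $2h$ |

Take two points of the same color and a point of the other color, all in one site. Their distances to the third point differ by at most 2, and by at most 1 if one of the two is closing. The remaining triangle inequalities are immediate, so $d_0$ is a metric.

Call the points of $P_0,\dots,P_{h-1}$ *early*, and those of $P_h$ *late*. Let $J$ be the epoch containing $\tau$. There are at most $6mG^{h-1}$ early points, so with probability at least $0.99$ they all lie in epoch $J$. We define $d_1$ when this happens.

*The replacement metric.* In each site the early points have a single color, which we call the *main color* of the site. It is red in site $\sigma_J$ and blue elsewhere. For a window point $u$ of the main color, let
$$\pi(u)=\begin{cases}2j&\text{if $u$ is ordinary in $P_j$, $j<h$},\\ 2j-1&\text{if $u$ is a pivot of $P_j$, $j<h$},\\ 2h-1&\text{if $u$ is closing},\\ 2h&\text{otherwise.}\end{cases}$$

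On the main-color points of a site, define $d_1$ by (2). Here $d'$ is obtained from $d_0$ by lowering to 1 the distances between the site's pivot in $P_j$ and its ordinary points in $P_{j-1}$, for $1\le j<h$. This is a metric of diameter at most $2h$, and it agrees with $d_0$ on late points.

Let $d_1=d_0$ on all other pairs of late points, and between sites. The remaining pairs consist of an early point $u$ and a point $x$ of the other color in the same site. For these, set
$$d_1(u,x)=\begin{cases}4h-1-\pi(u)&\text{in site }\sigma_J,\\ 1+\pi(u)&\text{in every other site.}\end{cases} \tag{3}$$

All distances lie in $[1,\Lambda]$. To verify that $d_1$ is a metric, we only need to consider two-colored triangles inside a site that contain an early point $u$. If the other two vertices both have the other color, they are equidistant from $u$ and within 2 of each other, so the inequalities hold.

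Otherwise the vertices are $u$, a main-color point $u'$, and a point $x$ of the other color. Write $f=d_1(\cdot,x)$. It suffices to show that $|f(u)-f(u')|\le|\pi(u)-\pi(u')|$ and $d_1(u,u')\le f(u)+f(u')$.

- If $u'$ is early, the first inequality is an equality by (3). The second holds because $f\ge1+\pi$ on early points.
- If $u'$ is late and the site is $\sigma_J$, the table gives $4h-1-\pi(u')\le f(u')\le2h+1\le f(u)$. Both inequalities follow.
- If $u'$ is late and the site is not $\sigma_J$, the table gives $1\le f(u)\le2h-1\le f(u')\le1+\pi(u')$. Again both inequalities follow.

Next we check the exposed pairs that lie within a site and contain an early point. A same-color pair of this kind has distance 2 in both metrics. In a two-colored pair, the early point is ordinary in $P_{h-1}$ and the other point is not closing. Then (3) gives $2h+1$ if the early point is red and $2h-1$ if it is blue, as in $d_0$. Thus $d_1=d_0$ on all exposed pairs.

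*A solution of radius 1 in $d_1$.* In each site, choose the point of $P_0$, the pivots of $P_2,\dots,P_{h-1}$, and the main-color closing point. These $h$ points cover the main color of the site:

- the point of $P_0$ covers the pivot of $P_1$;
- the pivot of $P_j$ covers the ordinary points of $P_{j-1}$;
- the closing point covers the ordinary points of $P_{h-1}$ and the late points.

Outside site $\sigma_J$, the point of $P_0$ also covers all red points of its site, by (3). In site $\sigma_J$, we add the blue closing point, which covers the blue points. The solution has $h$ red centers and $(m-1)h+1\le16h^2$ blue centers, so it is feasible.

*The output must identify $\sigma_J$.* In $d_1$, the point of $P_0$ in site $\sigma_J$ is at distance at least $4h-1$ from everything except the red points of that site. By the choice of $\eta$, a successful output on $d_1^{+\eta}$ has a red center in site $\sigma_J$.

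Run the algorithm on $d_0^{+\eta}$. Let $A$ be the set of sites of its red centers, with $A=\emptyset$ if there are more than $h$ red centers. We apply Lemma 3 for each choice of the labels and of $\tau$ for which $d_1$ is defined. The closing points follow all finite deadlines, so Lemma 4, applied to the stream without closing points, bounds the average miss probability. For $C$ large enough,
$$q:=\Pr[\sigma_J\in A]\ge\frac23-0.01-2h\left\lceil\frac{12h}{\eta}\right\rceil\frac{32hs}{G}\ge\frac12 .$$

*Counting bits.* Let $M$ be the memory at time $KL$, including the colors and arrival times of the stored points. It has $O(s\log n)$ bits. No closing point has arrived by that time, so $M$ does not depend on $\tau$. Let $Y$ consist of the random string and the labels $\sigma_i$ with $i>K$.

Given $\tau$, distances in $d_0$ are determined by colors and arrival times. Hence $A$ is a function of $(M,Y,\tau)$. Writing $\mathsf H$ for entropy in bits, and conditioning on whether $\sigma_J\in A$, we get
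$$\mathsf H(\sigma_J\mid M,Y,\tau)\le1+q\log_2h+(1-q)\log_2m\le\log_2m-1 .$$
On the other hand, $J$ is uniform in $[K]$, and $\sigma_1,\dots,\sigma_K$ are independent of each other and of $Y$. Therefore
$$\mathsf H(\sigma_J\mid M,Y,\tau)=\frac1K\sum_{i=1}^K\mathsf H(\sigma_i\mid M,Y)\ge\log_2m-\frac{\mathsf H(M)}K .$$
Thus $\mathsf H(M)\ge K=\Omega(n/s^{h-1})$, which gives $s^h\log n=\Omega(n)$. ∎

**Corollary 2.** *Let $\rho$ and $\Delta$ be constants, with $\Delta$ large enough in terms of $\rho$. In the worst case over constant quotas, the optimal memory of a forgetful $\rho$-approximation is*

- *$\Theta(n^{1/\lceil\rho/2\rceil})$ for $k$-center, if $\rho>2$ and $\rho/2$ is not an integer;*
- *$n^{1/\lceil(\rho+1)/4\rceil}$ for fair center, up to a factor $O(\sqrt{\log n})$, if $\rho>5$ and $(\rho+1)/4$ is not an integer.*

*Proof.* Let $h\ge2$ be the ceiling in question. The upper bounds are Theorem 1 with parameter $h-1$ and a small $\beta$. The lower bounds are Theorem 4 with a small $\eta$, and Theorem 5. ∎

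For example, ratio $10.5$ costs about $n^{1/6}$ without the fairness constraint and $n^{1/3}$ with it.

### 4.3 Dependency on the dimensionality

The preceding inputs have large doubling dimension. We now restrict the input to $\mathbb Z^{\nu+1}$ with the maximum norm, still accessed through the distance oracle. Every subset of this space has doubling dimension at most $2\nu+2$, since a cube of side $2r$ splits into $4^{\nu+1}$ cubes of side $r/2$.

**Theorem 6.** *Fix $\nu\ge1$ and $1\le\rho<k$. Consider a deterministic algorithm for $k$-center that is forgetful and $\rho$-approximate on streams in $\mathbb Z^{\nu+1}$ of aspect ratio $O(\log n)$. It must store $\Omega((\log n/\log\log n)^\nu)$ points.*

*Proof.* Suppose that the algorithm stores at most $s\le(\log n)^\nu$ points. Let $h$ be the largest integer with $8(64hs)^h\le n$. Then $h=\Omega(\log n/\log\log n)$ and $h=O(\log n)$. Let $m=1$, $G=64hs$ and $w=\lceil s^{1/\nu}\rceil$.

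A point consists of a *location* in $\{0,\dots,w\}^\nu$ and an integer *height*. There are more than $s$ locations. Build a stream $S_h$ of $2n$ points at height $h$, placing each new point at a location that no stored point occupies. By Lemma 4, there is a start $\tau$ for which no deadline is missed. End the stream at $T=\tau+n-1$.

For $0\le j<h$, let $S_j$ have the same locations as $S_h$. Its expired points have height $j$, and its points in $P_i$ have height $\max\{i,j\}$. We claim that $S_{j+1}$ and $S_j$ produce the same output.

First lower the expired points of $S_{j+1}$ to height $j$, obtaining a stream $S'$. By forgetfulness, the output does not change. The streams $S'$ and $S_j$ differ only in the heights of $P_0,\dots,P_j$.

In both streams, all heights lie in $\{j,j+1\}$ until the end of the first part of $P_{j+1}$. A height difference of at most 1 does not affect the distance between distinct locations, and the run on $S_h$ compares only distinct locations. By induction on time, both runs coincide with the run on $S_h$ up to that moment. By then $P_0,\dots,P_j$ have been discarded, so the two runs remain identical. This proves the claim.

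Consequently, the output on $S_0$ contains no active point outside $P_h$, and its radius is at least $h$. Split the heights $0,\dots,h$ into at most $k$ intervals of length at most $h/k$, and choose one center in each. This shows that $\mathrm{OPT}\le\max\{w,h/k\}$ on $S_0$. Since $\rho<k$, we must have $w\ge h/\rho$. Hence $s\ge(h/\rho-1)^\nu$ for large $n$. ∎

On these streams the algorithm of [2] stores only $O(\log\log n)$ points. When $k$ exceeds its ratio, no deterministic choice of its tie-breaking rules can therefore make it forgetful.

## 5 Conclusions

Constant approximation ratios with window-independent memory require expired points to influence the solution. When that influence is forbidden, the memory grows polynomially with the window size. We have determined the exponent for both $k$-center and fair center, and for large ratios fairness doubles it.

Several cases remain open. Corollary 2 does not cover the ratios at which the exponent jumps, or fair center ratios of at most 5. In doubling metrics, our lower bound is deterministic, and the exponent of $\log n$ is determined only up to a constant factor. Finally, all our lower bounds use the distance-oracle model, and it would be interesting to know whether similar bounds hold for high-dimensional points given by their coordinates.
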